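# The Index Threshold for Uniform Ergodic Theorems under Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel showed that the uniform strong law can fail for an ergodic process and a class of sets that induces only $O(n^2)$ subsets of a sample of size $n$. We show that it can fail completely with $(1+\epsilon)n$ subsets, for a process that is $\rho$-mixing at any prescribed rate. Conversely, $o(n)$ subsets force the uniform strong law whenever $\sum \alpha(n)/n<\infty$, and $O(n^{1-\epsilon})$ subsets force it for every strongly mixing process. Without mixing, no unbounded growth rate suffices.

Key Words: Uniform strong law, Glivenko-Cantelli class, random entropy, strong mixing, maximal correlation.

## 1 Introduction

Let $\{X_t: t\in\mathbb Z\}$ be a stationary ergodic process with values in $(\mathcal X,\mathcal S)$ and marginal distribution $P$, and let $\mathcal C\subseteq\mathcal S$ be countable. The uniform strong law is the assertion that

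$$\Gamma_n=\sup_{C\in\mathcal C}\left|\frac1n\sum_{t=0}^{n-1}1_C(X_t)-P(C)\right|\to0\quad\text{w.p.1.}\tag{1}$$

For independent observations, Vapnik and Chervonenkis (1971) proved that (1) is equivalent to subexponential growth of the index, the number of subsets that $\mathcal C$ cuts from the sample. Talagrand (1987) gave a second criterion in terms of shattering. Nobel (1995) showed that neither criterion is sufficient for ergodic processes. His example has an index of at most quadratic growth. Its process is the orbit of an invertible transformation, so that one observation determines all the others.

Adams and Nobel (2013) later constructed a class that satisfies (1) under independent sampling but not for an ergodic process with the same marginal. By Nobel and Dembo (1993), such a process cannot be absolutely regular. Entropy conditions for absolutely regular processes were given by Yu (1994) and by Peškir and Yukich (1994). Other positive results restrict the class on the whole space rather than on the sample. Thus (1) holds for all ergodic processes on standard spaces when $\mathcal C$ has finite VC dimension (Adams and Nobel (2010)) or is a universal Glivenko-Cantelli class (van Handel (2013)). Recent limit theorems under strong mixing assume bounds on bracketing entropy (Dedecker *et al.* (2026)).

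We ask how slowly the index must grow along a strongly mixing sample in order to guarantee (1). Section 3 strengthens Nobel's theorem by giving a counterexample with linear index, with $\Gamma_n=1$ for every $n$, and with arbitrarily fast $\rho$-mixing. Section 4 shows that both the linear order and its leading constant are optimal, and in doing so provides an index criterion for strongly mixing processes. Section 5 treats Nobel's original setting, where the index of a counterexample can grow arbitrarily slowly.

## 2 Preliminaries

The *trace* of a set $C$ on the first $n$ observations is $\{0\le t<n: X_t\in C\}$. The *index* $\Delta_n=\Delta^{\mathcal C}(X_0,\dots,X_{n-1})$ is the number of distinct traces of members of $\mathcal C$. The class *shatters* a set $S\subseteq\mathcal X$ if, for each finite $F\subseteq S$, every subset of $F$ has the form $C\cap F$ with $C\in\mathcal C$.

**Theorem A (Vapnik and Chervonenkis)** *For an i.i.d. process, (1) is equivalent to the convergence $n^{-1}\log\Delta_n\to0$ in probability.*

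**Theorem B (Talagrand)** *For an i.i.d. process with non-atomic marginal, (1) is equivalent to the following condition.*

*(T) No set $A\in\mathcal S$ with $P(A)>0$ is such that $\mathcal C$ almost surely shatters $A\cap\{X_0,X_1,\dots\}$.*

**Theorem C (Nobel)** *There are a stationary ergodic process and a countable class for which $\Delta_n\le n^2+2n$ and (T) holds, but $\Gamma_n$ does not tend to zero in probability.*

By ergodicity, $\gamma=\limsup_n\Gamma_n$ is almost surely constant. Steele (1978) showed that it is in fact a limit.

For $\sigma$-fields $\mathcal F$ and $\mathcal G$, let $\alpha(\mathcal F,\mathcal G)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal F$ and $B\in\mathcal G$. Let $\rho(\mathcal F,\mathcal G)$ be the supremum of $|\mathrm{Corr}(f,h)|$ over $f\in L^2(\mathcal F)$ and $h\in L^2(\mathcal G)$. Write $\alpha(n)$ and $\rho(n)$ for these quantities when $\mathcal F=\sigma(X_t:t\le0)$ and $\mathcal G=\sigma(X_t:t\ge n)$. The process is *strongly mixing* if $\alpha(n)\to0$ and *$\rho$-mixing* if $\rho(n)\to0$. Either property implies ergodicity. We use the standard inequalities (*cf.* Bradley (2007))

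$$4\alpha(n)\le\rho(n),\qquad |\mathrm{Cov}(f,h)|\le4\,\alpha(\sigma(f),\sigma(h))\,\|f\|_\infty\|h\|_\infty.\tag{2}$$

The following elementary fact will be applied to both of our examples.

**Lemma 1** *If $\sum_{C\in\mathcal C}P(C)^2<\infty$, then (1) holds for i.i.d. sampling from $P$.*

**Proof:** Given $\delta\in(0,1)$, choose $q\in(0,\delta)$ with $q^\delta<1/2$. Only finitely many sets have $P(C)>q$, and the strong law applies to them. For $\delta n\ge2$, the probability that one of the other sets contains at least $\delta n$ observations is at most

$$\sum_{P(C)\le q}2^nP(C)^{\delta n}\le2^nq^{\delta n-2}\sum_{C}P(C)^2.$$

This is summable in $n$, so $\gamma\le\delta$. □

## 3 A Rapidly Mixing Counterexample

**Theorem 1** *Let $0<\theta\le1$ and $\epsilon>0$, and let $r_1,r_2,\dots$ be positive numbers tending to zero. There are a stationary process $\{Y_t\}$ with non-atomic marginal $P$ and a countable class $\mathcal C$ with the following properties.*

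*a. With probability one $\Gamma_n\to\theta$. If $\theta=1$, then with probability one $\Gamma_n=1$ for every $n$.*

*b. With probability one $\limsup_n\Delta_n/n\le\theta+\epsilon$.*

*c. Condition (T) holds for $\{Y_t\}$.*

*d. $\rho(n)\le r_n$ for every $n\ge1$.*

*e. The class $\mathcal C$ satisfies (1) under i.i.d. sampling from $P$.*

For comparison, the half-lines of the classical Glivenko-Cantelli theorem have index $n+1$ on $n$ distinct points. By parts a and e and the theorem of Nobel and Dembo, $\rho$-mixing cannot be replaced here by absolute regularity.

The process will have infinitely many binary coordinates, each switched on during a random collection of time intervals. Combining infinitely many independent coordinates is a familiar way to obtain $\rho$-mixing without absolute regularity (*cf.* Bradley (2007)). Our coordinates are only conditionally independent. They choose their intervals from a common random list, which has about one interval per unit of time, and this keeps the index small. The main task is to weight the list so that it creates almost no correlation between past and future.

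We use a known consequence of the Fock space representation of Poisson functionals (*cf.* Last and Penrose (2011), and Chang and Chen (2024) for the related case of Lévy processes). A proof is included for completeness.

**Lemma A** *Let $\{N_e:e\in E\}$ be countably many independent Poisson variables with means $\lambda_e>0$. For finite $A\subseteq E$ put $N(A)=\sum_{e\in A}N_e$ and $\lambda(A)=\sum_{e\in A}\lambda_e$. Let each of $\mathcal A$ and $\mathcal B$ be a family of disjoint, finite, nonempty subsets of $E$. Then $\rho\big(\sigma(N(A):A\in\mathcal A),\,\sigma(N(B):B\in\mathcal B)\big)$ is at most the $\ell^2$ operator norm $\kappa$ of the matrix*

$$\left(\frac{\lambda(A\cap B)}{\sqrt{\lambda(A)\lambda(B)}}\right)_{A\in\mathcal A,\,B\in\mathcal B}.$$

**Proof:** For finitely supported $\phi:E\to\mathbb R$ let $\mathcal E(\phi)=\prod_e(1+\phi_e)^{N_e}\exp(-\lambda_e\phi_e)$. Then $\mathbb E\,\mathcal E(\phi)\mathcal E(\psi)=\exp\langle\phi,\psi\rangle$, with the inner product of $\ell^2(\lambda)$. Hence $\mathcal E(\phi)\mapsto\bigoplus_{k\ge0}\phi^{\otimes k}/\sqrt{k!}$ extends to a linear isometry, whose component $k=0$ is the expectation.

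Let $\mathcal H_1$ and $\mathcal H_2$ be the closed spans of $\{1_A\}$ and $\{1_B\}$ in $\ell^2(\lambda)$, with orthogonal projections $\Pi_1$ and $\Pi_2$. Then $\kappa=\|\Pi_1\Pi_2\|\le1$. By uniqueness of generating functions, the variables $\mathcal E(\phi)$, with $\phi$ a finite linear combination of the $1_A$, span a dense subspace of $L^2(\sigma(N(A):A\in\mathcal A))$. Centered elements of this space are therefore mapped into $\bigoplus_{k\ge1}\mathcal H_1^{\otimes k}$. The same holds for $\mathcal B$ and $\mathcal H_2$. The lemma follows because $\|\Pi_1^{\otimes k}\Pi_2^{\otimes k}\|=\kappa^k\le\kappa$ for $k\ge1$. □

We now describe the list of intervals. By an interval we mean a finite nonempty set of consecutive integers. Let $U=\{U_t\}$ be i.i.d. and uniform on $(0,1)$. Fix an integer $K\ge1$ and a number $0<\eta\le1/4$, and define heights $H_t=\lceil KU_t\rceil$.

A *tie* is an interval $[s,t]$ with $s<t$ and $H_s=H_t=\max_{[s,t]}H$. An interval is *admissible* if it contains no tie. (The heights then form a unique-maximum coloring, *cf.* Cheilaris and Tóth (2009).) An admissible interval has a single highest point, called its *peak*. Deleting the peak leaves at most two admissible intervals of smaller maximum height. By induction, every admissible interval has fewer than $2^K$ points. Define

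$$G(I)=\begin{cases}\eta^{\max_IH}&\text{if $I$ is admissible,}\\0&\text{otherwise,}\end{cases}$$

$$w([a,b])=G([a,b])-G([a-1,b])-G([a,b+1])+G([a-1,b+1]).$$

Note that $G$ does not increase when its argument is enlarged.

An admissible interval $I=[a,b]$ is *closed on the left* if $H_{a-1}\ge\max_IH$, or if $[a-1,t]$ is a tie for some $t\in I$. Closure on the right is defined symmetrically. A *block* is an admissible interval that is closed on both sides.

For $s\in\mathbb Z$, let $I_s$ be the union of all admissible intervals with peak $s$. A tie in $I_s$ could not contain $s$, so it would lie within one of these intervals. Thus $I_s$ is itself admissible with peak $s$.

**Lemma 2** *The following statements and their mirror images hold.*

*a. If $I$ is a block then $0<w(I)\le G(I)$. Otherwise $w(I)=0$.*

*b. For $a\le c$, $\sum_{b\ge c}w([a,b])=G([a,c])-G([a-1,c])$. For every interval $W$, $\sum_{I\supseteq W}w(I)=G(W)$.*

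*c. If $[a,b]$ is a block and $a\le c\le b$, then $G([a-1,c])\le\eta\,G([a,c])$.*

*d. If a block $I$ meets an interval $W$, then $I\cap W=I_s\cap W$ for some $s\in W$.*

**Proof:** Suppose $[a,b]$ is closed on the left. Then so is every initial segment $[a,c]$. Indeed, the only case needing comment is that of a tie $[a-1,t]$ with $t>c$, and then $H_{a-1}\ge\max_{[a,c]}H$. Adjoining $a-1$ to an interval closed on the left either creates a tie or raises the maximum height. This proves c.

If $I=[a,b]$ is a block, part c and its mirror image give $w(I)\ge(1-2\eta)G(I)>0$, and monotonicity gives $w(I)\le G(I)$. If $I$ is not admissible, all four terms of $w(I)$ vanish. Suppose $I$ is admissible but not closed on the left. Then $H_{a-1}<\max_IH$ and no tie begins at $a-1$. Hence $G([a-1,c])=G([a,c])$ for all $c\ge b$, and $w(I)=0$. The other side is symmetric, so a holds.

Both sums in b telescope, since $G$ vanishes on long intervals.

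For d, write $I\cap W=[a',b']$ and let $s$ be its peak, so that $[a',b']\subseteq I_s$. If $a'-1\in W$, then $[a',b']$ is an initial segment of $I$ and is closed on the left. Since $I_s$ is admissible with peak $s$, it cannot contain $a'-1$. The same argument applies to $b'+1$. □

We use this construction for a sequence of parameters. Let $\Lambda_s$ be the largest interval containing $s$ on which $U_t\le U_s$. These intervals are almost surely finite, and they form the Cartesian tree of $U$ (Vuillemin (1980)). For all sufficiently large $K$, the heights on $\Lambda_s$ and at its two neighbors are distinct, and then $I_s=\Lambda_s$. We may therefore choose $K_m\ge m$, and then $\eta_m\in(0,1/4]$, for $m=1,2,\dots$ so that

$$\mathbb P(I^m_0\ne\Lambda_0)\le\epsilon2^{-m},\qquad 2^{K_m+1}\sqrt{\eta_m}\le\min\{r_g:1\le g\le2^{K_m}\}.\tag{3}$$

Here and below, $I_s^m$, $G_m$ and $w_m$ refer to the parameters $(K_m,\eta_m)$, which we call *level* $m$.

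Let $p_j=1/(j\log j)$ for $j\ge2$. Since $\sum p_j=\infty$, we can assign a level $m(j)$ to each $j$ in such a way that $\sum_{j:m(j)=m}p_j=\infty$ for every $m$. Conditionally on $U$, let $N_{j,I}$ be independent Poisson variables with means $p_jw_{m(j)}(I)$, indexed by $j\ge2$ and intervals $I$. Define

$$Z_{t,j}=1\Big\{\sum_{I\ni t}N_{j,I}>0\Big\},\qquad Y_t=(U_t,Z_{t,2},Z_{t,3},\dots).$$

The construction commutes with translation, so $\{Y_t\}$ is stationary. Its marginal $P$ is non-atomic because $U_t$ is uniform. The class $\mathcal C$ consists of the sets

$$C_j=\{(u,z_2,z_3,\dots):u>1-\theta,\ z_j=1\},\qquad j\ge2.$$

Lemma 2b gives $\sum_{I\ni t}w_m(I)=G_m(\{t\})\le1$, and hence

$$P(C_j)\le\min(\theta,p_j).\tag{4}$$

In the next two proofs $W=[0,n-1]$ and $W'=\{t\in W:U_t>1-\theta\}$.

**Proposition 1** *With probability one, $\limsup_n\Delta_n/n\le\theta+\epsilon$.*

**Proof:** Let $M_n$ be the number of $j$ for which $\sum_{I\cap W\ne\emptyset}N_{j,I}\ge2$. Given $U$, these sums are independent Poisson variables with means at most $np_j$. The conditional mean and variance of $M_n$ are therefore at most

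$$\sum_{j\ge2}\min(1,n^2p_j^2)=O(n/\log n),$$

as is seen by splitting the sum at $j=n/\log n$. Chebyshev's inequality and the Borel-Cantelli lemma give $M_n/n\to0$ almost surely along powers of two. As $M_n$ is nondecreasing, the same holds along all $n$.

For any $j$ not counted by $M_n$, the trace of $C_j$ is empty or equals $I\cap W'$ for a block $I$ of some level. By Lemma 2d, a nonempty trace of this kind is $I^m_s\cap W'$ for some $m$ and some $s\in W$. If $I^m_s=\Lambda_s$, the trace does not depend on $m$, and it can be nonempty only when $s\in W'$. Let $D_s$ be the number of $m$ with $I^m_s\ne\Lambda_s$. We have shown that

$$\Delta_n\le1+|W'|+\sum_{s\in W}D_s+M_n.$$

The sequence $\{D_s\}$ is stationary and ergodic, with mean at most $\epsilon$ by (3). Since $|W'|/n\to\theta$, the ergodic theorem completes the proof. □

**Proposition 2** *With probability one, $|W'|/n\le\Gamma_n\le\max(|W'|/n,\theta)$ for every $n$.*

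**Proof:** Every trace lies in $W'$, so the upper bound follows from (4).

Almost surely $U_0,\dots,U_{n-1}$ are distinct, and then $W$ is admissible at some level $m$. Given $U$, the sums $\sum_{I\supseteq W}N_{j,I}$ with $m(j)=m$ are independent Poisson variables. By Lemma 2b their means are $p_jG_m(W)$, and these have infinite sum. Hence infinitely many of the variables are nonzero, and infinitely many $C_j$ have trace $W'$. The lower bound follows because $P(C_j)\to0$. □

**Proposition 3** *For every $g\ge1$, $\rho(g)\le r_g$.*

**Proof:** For intervals $A\subset(-\infty,0]$ and $B\subset[g,\infty)$ put

$$N^-_{j,A}=\sum_{I:\,I\cap(-\infty,0]=A}N_{j,I},\qquad N^+_{j,B}=\sum_{I:\,I\cap[g,\infty)=B}N_{j,I}.$$

Let $w_m^-(A)$ and $w_m^+(B)$ be the corresponding sums of $w_m(I)$. The past $\{Y_t:t\le0\}$ is a function of $\{U_t:t\le0\}$ and the variables $N^-_{j,A}$. Given $U$, the latter are independent Poisson variables with means $p_jw^-_{m(j)}(A)$.

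If $0\notin A$ then $w_m^-(A)=w_m(A)$. Otherwise Lemma 2b gives

$$w_m^-([a,0])=G_m([a,0])-G_m([a-1,0]).\tag{5}$$

In both cases $w_m^-(A)$ depends only on $\{U_t:t\le0\}$. Hence the conditional law of the past given $U$ depends only on $\{U_t:t\le0\}$. Likewise, the conditional law of the future $\{Y_t:t\ge g\}$ depends only on $\{U_t:t\ge g\}$.

Now fix $U$ and apply Lemma A to the families $N^-$ and $N^+$, omitting variables of mean zero. The sums involved are finite, since the blocks of each level have bounded length. The matrix in the lemma is a direct sum over $j$. Its $j$th summand has one nonzero entry for each block $I=[a,b]\supseteq[0,g]$ of level $m=m(j)$, namely

$$\frac{w_m(I)}{\sqrt{w_m^-(A)\,w_m^+(B)}},\qquad A=[a,0],\quad B=[g,b].$$

By (5) and Lemma 2c, $w_m^-(A)\ge(1-\eta_m)G_m(A)$. Similarly $w_m^+(B)\ge(1-\eta_m)G_m(B)$. At least one of the disjoint intervals $A$ and $B$ misses the peak of $I$, so

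$$G_m(A)\,G_m(B)\ge G_m(I)^2/\eta_m.$$

Since $w_m(I)\le G_m(I)$, the entry is at most $2\sqrt{\eta_m}$. There are at most $4^{K_m}$ such blocks, and none if $g\ge2^{K_m}$. By (3), each summand has Hilbert-Schmidt norm at most $r_g$. Thus, given $U$, the maximal correlation of past and future is at most $r_g$.

Finally, let $f$ and $h$ be functions of the past and future, respectively, with mean zero and variance one. The variables $\mathbb E(f\mid U)$ and $\mathbb E(h\mid U)$ depend on disjoint sets of the $U_t$, so they are independent. Therefore

$$|\mathbb E fh|=|\mathbb E\,\mathrm{Cov}(f,h\mid U)|\le r_g\,\mathbb E\sqrt{\mathrm{Var}(f\mid U)\,\mathrm{Var}(h\mid U)}\le r_g.\qquad\square$$

**Proof of Theorem 1:** Parts a, b and d follow from Propositions 2, 1 and 3, respectively. Part e follows from (4) and Lemma 1. For part c, note that the $Y_t$ are almost surely distinct. If a set $A$ violated (T), then $\log_2\Delta_n\ge\sum_{t=0}^{n-1}1_A(Y_t)$. The ergodic theorem would make $\Delta_n$ grow exponentially, contrary to part b. □

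## 4 Sharpness of the Counterexample

**Theorem 2** *Let $\{X_t\}$ be stationary and strongly mixing, and let $\mathcal C$ be a countable class with $\gamma=\limsup_n\Gamma_n>0$.*

*a. For every $\epsilon>0$, $\mathbb P(\Delta_n\ge n^{1-\epsilon})\to1$.*

*b. Let $g_0,g_1,\dots$ be positive integers with $d=\sum_kg_k2^{-k-1}<\infty$ and $\sum_k\alpha(g_k)<\infty$. Then $\mathbb P(\Delta_n\ge cn)\to1$ for every*

$$c<\frac1d\Big(\gamma-4\sum_{k\ge0}\alpha(g_k)\Big).$$

*c. If $\sum_n\alpha(n)/n<\infty$, then $\mathbb P(\Delta_n\ge cn)\to1$ for some $c>0$.*

By part c, when $\sum\alpha(n)/n<\infty$ the uniform strong law holds as soon as $\Delta_n/n\to0$ in probability, even along a subsequence. This covers every polynomial mixing rate, and also the rates $(\log n)^{-1-\delta}$ with $\delta>0$. Theorem 1, with $\theta$ and $\epsilon$ small, shows that no condition of the form $\limsup\Delta_n/n\le c$ with $c>0$ would do.

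Part b shows that the constant $\theta$ in Theorem 1b is optimal. Given $\epsilon>0$, take $g_k=1$ for $k\le k_0$ and $g_k=k$ for $k>k_0$, with $k_0$ so large that $d\le1+\epsilon/2$. Choose positive $r_n$ with $\sum_kr_{g_k}<\epsilon/2$. By (2), every example with $\rho(n)\le r_n$ and $\gamma=\theta$ then satisfies $\mathbb P(\Delta_n\ge(\theta-\epsilon)n)\to1$.

When $\sum\alpha(n)/n=\infty$, part a identifies only the critical exponent. We do not know whether $\Delta_n=o(n)$ suffices for all such processes.

The proof rests on the observation that two random sets built from distant parts of the sample can overlap only slightly. For finite sets define $J(S,S')=|S\cap S'|/|S\cup S'|$, with $J(\emptyset,\emptyset)=0$. We estimate this ratio using the min-wise hashing of Broder (1997), in the one-bit form of Charikar (2002).

**Lemma 3** *Let $S$ and $S'$ be random finite subsets of $\mathbb N$ with $\alpha(\sigma(S),\sigma(S'))\le\alpha$, and suppose that $\mathbb P(j\in S)\le p$ for every $j$. Then $\mathbb EJ(S,S')\le4\alpha+p$.*

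**Proof:** Give each $j\in\mathbb N$ a uniform rank in $(0,1)$ and a fair sign, all independent of each other and of $(S,S')$. For a finite set $F$, let $\xi(F)$ be the sign of its element of least rank, with $\xi(\emptyset)=0$. For fixed $F$ and $F'$, the average of $\xi(F)\xi(F')$ over ranks and signs is $J(F,F')$.

Let $S''$ be a copy of $S'$ independent of everything else. For fixed ranks and signs, (2) gives

$$\mathbb E\,\xi(S)\xi(S')\le4\alpha+\mathbb E\,\xi(S)\xi(S'').$$

Averaging yields $\mathbb EJ(S,S')\le4\alpha+\mathbb EJ(S,S'')$. Conditionally on $S''=F\ne\emptyset$, the mean of $J(S,S'')$ is at most $\mathbb E|S\cap F|/|F|\le p$. If $S''=\emptyset$, then $J(S,S'')=0$. □

The next two propositions apply this lemma along a binary tree of sets of times. Fix $L\ge1$, and for large $n$ let $k=\lfloor\log_2(n/2L)\rfloor$. The leaves, in their natural order, are the intervals $[2qL,(2q+1)L-1]$ with $0\le q<2^k$. Each internal node is the union of its two children. The root lies in $[0,n-1]$, and of any two siblings one precedes the other by more than $L$. Give an internal node at depth $i$ the weight $2^{-i}$, so that the total weight is $k$.

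For fixed $\delta>0$, Chebyshev's inequality shows that a set of $P$-measure at least $\delta$ is missed by all observations in a given leaf with probability at most

$$\tau_L=\frac1{\delta^2L}\Big(1+2\sum_{i=1}^L\alpha(i)\Big).\tag{6}$$

By strong mixing, $\tau_L\to0$ as $L\to\infty$. Total boundedness below refers to the pseudometric $P(C\triangle C')$.

**Proposition 4** *If $\mathcal C$ is not totally bounded, then $\mathbb P(\Delta_n\ge n)\to1$.*

**Proof:** There are $\delta>0$ and sets $C_1,C_2,\ldots\in\mathcal C$ at mutual distance at least $\delta$. Let $M=4^k$. For $i\le M$ and a node $V$, define

$$S_i(V)=\{j\le M:\ j\ne i,\ X_t\notin C_i\triangle C_j\text{ for all }t\in V\}.$$

Let $V$ have children $A$ and $B$, and put $J_V=J(S_i(A),S_i(B))$. By (6) and Lemma 3,

$$\mathbb EJ_V\le\beta_L:=4\alpha(L)+\tau_L.$$

The set $S_i(V)$ equals $S_i(A)\cap S_i(B)$. Its size is at most the smaller of $|S_i(A)|$ and $|S_i(B)|$, and at most $2J_V$ times the larger. Hence

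$$|S_i(V)|\le\min\big(1,\sqrt{2J_V}\big)\sqrt{|S_i(A)|\,|S_i(B)|}.$$

Let $b_i$ be the total weight of the nodes with $J_V>2^{-9}$. Iterating the last inequality gives $|S_i(\text{root})|\le M\,16^{-(k-b_i)}$. Thus $S_i(\text{root})$ is empty when $b_i<k/2$, and in that case no other $C_j$ with $j\le M$ has the same trace as $C_i$.

Markov's inequality gives $\mathbb Eb_i\le2^9k\beta_L$, and then $\mathbb P(b_i\ge k/2)\le2^{10}\beta_L$. Applying it once more, to the number of such $i$, gives $\mathbb P(\Delta_n<M/2)\le2^{11}\beta_L$. For large $n$ we have $M/2\ge n^2/(32L^2)\ge n$. Let $n\to\infty$ and then $L\to\infty$. □

Suppose from now on that $\mathcal C$ is totally bounded and $\gamma>0$. For each $n$, cover $\mathcal C$ by finitely many balls of radius $n^{-2}$ with centers in $\mathcal C$. Consider a ball $\{C_1,C_2,\dots\}\subseteq\mathcal C$ with center $C^*$. Its members lie between their intersection and their union, which differ by

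$$E=\bigcup_j(C_j\triangle C^*).$$

The ergodic theorem, applied to the intersection and the union, shows that the limiting discrepancy over the ball is at most $P(E)$. Some ball therefore has $P(E)\ge\gamma$. Fix such a ball. It depends on $n$, but the estimates below are uniform in this choice.

Label each $x\in E$ by the least $j$ with $x\in C_j\triangle C^*$. For $V\subseteq[0,n-1]$, let $S(V)$ be the set of labels of those $X_t$, $t\in V$, that lie in $E$. Put $R(V)=|S(V)|$. If $j<j'$ both belong to $S(V)$, then $C_j$ and $C_{j'}$ disagree at any observation labeled $j'$. Consequently

$$R(V)\le\min(\Delta_n,|V|),\qquad\mathbb P(j\in S(V))\le1/n,\qquad S(A\cup B)=S(A)\cup S(B).\tag{7}$$

**Proposition 5** *If $\mathcal C$ is totally bounded and $\gamma>0$, then $\mathbb P(\Delta_n\ge n^{1-\epsilon})\to1$ for every $\epsilon>0$.*

**Proof:** Use the same tree, with $\delta=\gamma$ in (6), and put $h(V)=\log_2\max(R(V),1)$. Let $V$ have children $A$ and $B$, and put $J_V=J(S(A),S(B))$. Then

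$$R(V)=\frac{R(A)+R(B)}{1+J_V}.$$

The arithmetic-geometric mean inequality and the bound $\log_2(1+x)\le2x$ give

$$h(V)\ge\frac{h(A)+h(B)}2+1-2J_V-1\{R(A)R(B)=0\}.$$

Sum these inequalities with the weights of the nodes. By (6), (7) and Lemma 3,

$$\mathbb E\log_2\min(\Delta_n,n)\ge\mathbb E\,h(\text{root})\ge k\big(1-8\alpha(L)-2/n-2\tau_L\big).$$

Divide by $\log_2n$, and let $n\to\infty$ and then $L\to\infty$. The variable $\log\min(\Delta_n,n)/\log n$ is at most one and its mean tends to one. It therefore tends to one in probability. □

**Proposition 6** *If $\mathcal C$ is totally bounded and $\gamma>0$, then the conclusion of Theorem 2b holds.*

**Proof:** Here the gaps vary with the level of the tree. Let $v(i)$ be the exponent of the largest power of two dividing $i$. Define $t_0=0$ and $t_i=t_{i-1}+g_{v(i)}$. The number of $i\in[1,N]$ with $v(i)=k$ is at most $N2^{-k}$ and is asymptotic to $N2^{-k-1}$. Dominated convergence gives $t_N/N\to d$. If $N=N(n)$ is the number of times $t_i$ in $[0,n-1]$, it follows that $N/n\to1/d$.

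Let $Q=\{t_0,\dots,t_{N-1}\}$ and

$$Q_{k,q}=\{t_i:\ q2^k\le i<(q+1)2^k,\ i<N\}.$$

We assemble $Q$ from singletons. At step $k=0,1,\dots$ the sets $Q_{k,2q}$ and $Q_{k,2q+1}$ are merged, whenever the second is nonempty. There are at most $N2^{-k}$ merges at step $k$, and none if $2^k\ge N$. In each merge the two sets are at distance $g_k$.

Merging $A$ and $B$ reduces the sum of the values of $R$ by $|S(A)\cap S(B)|$, which is at most $2^{k+1}J(S(A),S(B))$. By (7) and Lemma 3, the expected loss in one merge at step $k$ is at most

$$2^{k+1}\big(4\alpha(g_k)+1/n\big).\tag{8}$$

Fix $\ell\ge1$ and write $\gamma'=\gamma-4\sum_k\alpha(g_k)$. A singleton has $\mathbb ER=P(E)\ge\gamma$. For $q<\lfloor N2^{-\ell}\rfloor$, the set $Q_{\ell,q}$ is formed by $2^{\ell-k-1}$ merges at each step $k<\ell$. Thus (8) gives

$$\mathbb ER(Q_{\ell,q})\ge2^\ell(\gamma'-\ell/n).$$

These variables are bounded by $2^\ell$. By (2), the covariance of those with indices $q\ne q'$ is at most $4^{\ell+1}\alpha(|q-q'|)$. Their sum therefore has variance $o(N^2)$. For each $\zeta>0$, it exceeds $(\gamma'-\zeta)N$ with probability tending to one.

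By (8), the total expected loss in the steps $k\ge\ell$ is at most $8N\sum_{k\ge\ell}\alpha(g_k)+O(\log n)$. Markov's inequality now yields

$$\limsup_n\mathbb P\big(R(Q)<(\gamma'-2\zeta)N\big)\le\frac8\zeta\sum_{k\ge\ell}\alpha(g_k).$$

The left side does not depend on $\ell$, so it is zero. Since $\Delta_n\ge R(Q)$ and $N/n\to1/d$, the claim follows. □

**Proof of Theorem 2:** Note that $d\ge1$ and $\gamma\le1$, so $c<1$ in part b. Parts a and b follow from Proposition 4 if $\mathcal C$ is not totally bounded, and from Propositions 5 and 6 if it is.

For part c, the monotonicity of $\alpha(n)$ and Cauchy condensation give $\sum_k\alpha(\lceil(3/2)^k\rceil)<\infty$. Put $g_k=\lceil(3/2)^{k+k_0}\rceil$, with $k_0$ so large that $4\sum_k\alpha(g_k)<\gamma$. Then $d<\infty$, and part b applies. □

## 5 A Counterexample without Mixing

Let $T$ be an invertible, ergodic, measure-preserving transformation of a non-atomic probability space $(\mathcal X,\mathcal S,P)$, and let $X_t(x)=T^tx$. This is the setting of Theorem C. A variant of Nobel's tower argument shows that Theorem 2 has no counterpart here.

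**Theorem 3** *For every such $T$ and every sequence $a_n\to\infty$ there is a countable class $\mathcal C$ such that, with probability one, $\Gamma_n=1$ for all $n$ and $\Delta_n\le a_n$ for all large $n$. The class satisfies (1) under i.i.d. sampling from $P$.*

**Proof:** Choose $n_1<n_2<\cdots$ so that $a_n\ge2^{k+2}$ for all $n\ge n_k$, and put $h_k=2^kn_k$. The Rokhlin-Kakutani lemma (*cf.* Petersen (1983)) provides a set $A_k$ whose images $T^iA_k$, $0\le i<h_k$, are disjoint and have total measure greater than $1-2^{-k}$. Divide $A_k$ into $2^k$ parts of equal measure. Each part $B$ determines a column $\bigcup_{0\le i<h_k}T^iB$ of measure at most $2^{-k}$. Let $\mathcal C$ consist of all the columns, for all $k\ge1$. Then $\sum_CP(C)^2\le\sum_k2^{-k}$, so Lemma 1 gives the last assertion.

The points $X_0,\dots,X_{n_k-1}$ lie in a single column of the $k$th tower with probability at least $1-2^{-k}-n_k/h_k=1-2^{1-k}$. By the Borel-Cantelli lemma, this almost surely happens for all large $k$. Hence $\Gamma_n=1$ for every $n$.

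If $k$ is large and $n_k\le n<n_{k+1}$, the towers after the $k$th contribute only the empty trace and the full trace. The first $k$ towers have fewer than $2^{k+1}$ columns in all. Thus $\Delta_n\le2^{k+1}+2\le a_n$. □

## References

[1] T.M. Adams and A.B. Nobel. Uniform convergence of Vapnik-Chervonenkis classes under ergodic sampling. *Ann. Probab.*, 38:1345–1367, 2010.

[2] T.M. Adams and A.B. Nobel. A counterexample concerning the extension of uniform strong laws to ergodic processes. In *From Probability to Statistics and Back: High-Dimensional Models and Processes*, pages 1–4. Institute of Mathematical Statistics, 2013.

[3] R.C. Bradley. *Introduction to Strong Mixing Conditions*, Vol. 1. Kendrick Press, 2007.

[4] A.Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29. IEEE, 1997.

[5] Y. Chang and Q. Chen. On the maximal correlation of some stochastic processes. arXiv:2411.17109, 2024.

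[6] M. Charikar. Similarity estimation techniques from rounding algorithms. In *Proc. 34th ACM Symposium on Theory of Computing*, pages 380–388, 2002.

[7] P. Cheilaris and G. Tóth. Graph unique-maximum and conflict-free colorings. arXiv:0912.3004, 2009.

[8] J. Dedecker, M. Kroll, F. Merlevède, and M. Wendler. The empirical process of strongly mixing data. arXiv:2612.26461, 2026.

[9] G. Last and M.D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 150:663–690, 2011.

[10] A.B. Nobel. A counterexample concerning uniform ergodic theorems for a class of functions. *Stat. and Prob. Letters*, 24:165–168, 1995.

[11] A.B. Nobel and A. Dembo. A note on uniform laws of averages for dependent processes. *Stat. and Prob. Letters*, 17:169–172, 1993.

[12] G. Peškir and J.E. Yukich. Uniform ergodic theorems for dynamical systems under VC entropy conditions. In *Probability in Banach Spaces 9*. Birkhäuser, 1994.

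[13] K. Petersen. *Ergodic Theory.* Cambridge University Press, 1983.

[14] J.M. Steele. Empirical discrepancies and subadditive processes. *Ann. Probab.*, 6:118–127, 1978.

[15] M. Talagrand. The Glivenko-Cantelli problem. *Ann. Probab.*, 15:837–870, 1987.

[16] R. van Handel. The universal Glivenko-Cantelli property. *Probab. Theory Related Fields*, 155:911–934, 2013.

[17] V.N. Vapnik and A.Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280, 1971.

[18] J. Vuillemin. A unifying look at data structures. *Comm. ACM*, 23:229–239, 1980.

[19] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 22:94–116, 1994.
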